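# The complexity of multiple sequence alignment with convex gap costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the exact sum-of-pairs alignment of a fixed number $k$ of strings of length at most $n$. With affine gap costs this takes $O(n^k)$ time, and it has been stated that more general gap costs add only a polylogarithmic factor. We show that, under the Strong Exponential Time Hypothesis (SETH), the exponent for convex gap costs in the gapped trace model is $k^2-O(k)$. Dynamic programming solves the problem in $O(n^{k(k-1)}\log n)$ arithmetic operations. For $k\ge4$, SETH excludes time $O(n^{(k-2)(k-3)-\varepsilon})$, already for a logarithmic gap function and one fixed, non-metric substitution matrix on 25 letters. For logarithmic and square-root gap functions, the weaker Exponential Time Hypothesis excludes time $f(k)\,n^{o(k^2)}$. This last result also holds for Altschul's natural gaps, over an alphabet that depends on $k$. Finally, we prove without any hypothesis that the gapped trace polytope has extension complexity $n^{k^2-k+1}$, up to a polylogarithmic factor.

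## 1. Introduction

Multiple sequence alignment is a basic tool of molecular biology, and the way gaps are charged is one of its main modelling decisions. Let $s^1,\dots,s^k$ be strings of length at most $n$. An *alignment* writes them as the rows of a matrix, padded with dashes, so that every column contains at least one character. Two characters in the same column are *aligned*, and pay a cost given by a substitution matrix. A *gap* of $s^i$ with respect to $s^j$ is a maximal run of characters of $s^i$ none of which is aligned with a character of $s^j$. A gap of length $l$ pays $g(l)$. We want to minimize the total cost of all aligned pairs and of all gaps, over all ordered pairs of strings.

This is the gapped trace model of Althaus, Caprara, Lenhof and Reinert [3], and we call its definition of a gap the *trace convention*. In the *natural convention* of Altschul [4], a gap of $s^i$ is also broken wherever a character of $s^j$ stands in a column between two of its characters. Figure 1 shows the difference.

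```
s1   A C - G T A
s2   A - T - - A
s3   A C - - T A
```

**Fig. 1.** With respect to $s^2$, string $s^1$ has one gap CGT in the trace convention, and two gaps C and GT in the natural convention. With respect to $s^3$ it has the gap G in both.

Affine gap functions $a+bl$ are the easiest to handle, but observed lengths of insertions and deletions support functions with decreasing increments, such as $a+b\log l$ [5, 12]. Following [3], we call such gap functions *convex*, although they are concave in the sense of analysis. The branch-and-cut algorithm of [3] was designed to accommodate them, and it obtained its best benchmark results with $8+2l+2\sqrt l$.

The question is what this better model costs. For two strings, arbitrary gap functions can be handled in $O(n^3)$ time [18] and convex ones in $O(n^2\log n)$ time [11, 16]. For fixed $k$, affine gap costs can be handled in $O(n^k)$ time [4]. It is stated in [3] that more complex gap functions increase this last bound by a polylogarithmic factor.

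Earlier lower bounds leave this possibility open. The NP-hardness results [7, 14, 15, 17] let $k$ grow. Reductions from orthogonal vectors give conditional bounds of $n^{2-o(1)}$ for comparing two strings [1, 6] and $n^{k-o(1)}$ for the longest common subsequence of $k$ strings [1]. We know of no earlier lower bound for sum-of-pairs alignment with an exponent above $k$.

In this paper we show that the exponent is quadratic in $k$. Our time bounds assume the Exponential Time Hypothesis (ETH) or its strong form (SETH) [13]. For the trace convention we prove the following.

1. Every convex gap function can be handled in $O(n^{k(k-1)}\log n)$ operations (Theorem 1).
2. Under SETH and for $k\ge 4$, the exponent is at least $(k-2)(k-3)$ for convex functions $a+bl+c\ln l$ with $c>0$. The alphabet has 25 letters, and the substitution matrix depends on neither $n$ nor $k$ (Theorem 3). This excludes time $n^k\operatorname{polylog}n$ for every $k\ge5$.
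3. For $a+bl+c\sqrt l$ and $k\ge5$, the same alphabet gives a quarter of this exponent (Theorem 3). If substitution costs may depend on positions, as in [3], the full exponent holds for every strictly convex gap function that meets mild numerical conditions (Theorem 2).
4. Every exact linear programming description of the polytope studied in [3] needs $\Omega((n/\log n)^{k^2-k+1})$ inequalities, even with auxiliary variables, and $O(n^{k^2-k+1})$ suffice (Theorem 4). This result is unconditional.

The time lower bounds also hold in the natural convention, with $\lfloor(k-2)^2/4\rfloor$ in place of $(k-2)(k-3)$, for $k\ge7$ and over an alphabet that depends on $k$. Our substitution matrix is built for the proof and is not a metric. Since some hypotheses of fine-grained complexity have recently been refuted [2], we note that the order of growth $k^2$ needs only ETH (Corollary 1).

The idea behind the lower bounds is that a gap remembers where it started. A strictly concave function satisfies $g(x+y)\ge\frac12g(2x)+\frac12g(2y)$, with equality only for $x=y$. If local costs at the two ends of a gap cancel the two terms on the right, the gap forces two distant choices to agree. About $k^2$ gaps can be open at once, so $k$ strings can store about $k^2$ numbers. Most of the work goes into realizing this with a fixed substitution matrix. For that purpose we build the cancelling costs out of finite differences of $g$ itself.

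## 2. Formulation and dynamic programming

In this section, we fix the cost models and prove the upper bounds. Throughout the paper $k$ is fixed, and hidden constants may depend on $k$ and $g$.

### 2.1. Costs

An *edge* is a pair of characters from different strings. In the general model of [3], every edge and every possible gap has its own cost. The *gapped trace polytope* $\mathcal P$ is the convex hull of the incidence vectors of the alignments of $k$ strings of length $n$. It has one variable for each edge and one for each possible gap, in the trace convention. The *extension complexity* $\operatorname{xc}(\mathcal P)$ is the least number of inequalities in a linear system whose solution set maps linearly onto $\mathcal P$.

A gap function $g$, with $g(0)=0$, is *convex* if its increments $g(l+1)-g(l)$ are nonnegative and nonincreasing. Such a function is nondecreasing and subadditive, and
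$$g(l')\ge (l'/l)\,g(l)\qquad\text{for }0\le l'\le l,\ l\ge1. \tag{1}$$

### 2.2. Upper bounds

The following algorithms extend those for two strings [11, 16, 18].

**Theorem 1.** *An optimal alignment can be computed with*

1. *$O(n^{k(k-1)+1})$ additions and comparisons in the trace convention, for arbitrary edge and gap costs;*
2. *$O(n^{k(k-1)}\log n)$ such operations in the trace convention, for arbitrary edge costs and a convex gap function;*
3. *$O(n^{k(k+1)/2})$ such operations in the natural convention, for arbitrary edge costs and any gap function.*

*Moreover, $\operatorname{xc}(\mathcal P)=O(n^{k(k-1)+1})$.*

*Proof.* In the trace convention only columns with at least two characters matter. A sequence of such columns extends to an alignment if and only if the positions used in each string increase.

We generate these sequences as paths in an acyclic graph. A node consists of one of constantly many phases and a vector $p=(p_{ij})_{i\ne j}$. Here $p_{ij}$ is the last position of $s^i$ aligned so far with a character of $s^j$, or $0$ if there is none. The source is $p=0$ in the idle phase.

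From the idle phase we choose the set $I$ of strings in the next column. Then we take two steps for each $i\in I$ in turn.

- A *jump* raises $p_{ij}$, for the first $j\in I\setminus\{i\}$, to any larger position $l$. It pays for the gap between the old and new positions, if there is one.
- The second step exists only if $l$ exceeds all other $p_{ij'}$. It sets $p_{ij'}:=l$ for the remaining $j'\in I\setminus\{i\}$ and pays for their gaps.

A last step pays for the edges of the column and returns to the idle phase. Every idle node has an arc to the sink that pays for the final gaps.

The graph has $O(n^{k(k-1)})$ nodes and $O(n^{k(k-1)+1})$ arcs, which proves the first bound. A path pays exactly once for each of its edges and gaps. Hence the polytope of unit flows from source to sink maps linearly onto $\mathcal P$.

For the second bound, note that only $O(n^{k(k-1)})$ arcs are not jumps. The jumps fall into $O(n^{k(k-1)-1})$ groups, each of which evaluates a recurrence $F'(l)=\min_{t<l}\{F(t)+g(l-t-1)\}$ for $l\le n$. For convex $g$, the algorithms of [11, 16] solve such a recurrence on-line in $O(n\log n)$ operations. They apply if we process the nodes in a topological order along which $\sum p_{ij}$ does not decrease.

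In the natural convention, at most one gap is open between two strings at any column. We store its direction and length for each unordered pair, together with the number of characters placed from each string. Each state has fewer than $2^k$ successors, which gives the third bound. □

Suppose $g$ agrees on $\{1,\dots,n\}$ with the minimum of $r$ affine functions. Then it suffices to store the $k$ positions and, for each open gap, the function that pays for it. This takes $n^k(r+1)^{O(k^2)}$ operations. So the polylogarithmic overhead is correct for gap functions with polylogarithmically many pieces.

## 3. Lower bounds for convex gap costs

In this section, we reduce the $q$-*orthogonal vectors* problem to multiple alignment, where
$$q:=(k-2)(k-3)\ \text{ (trace convention)},\qquad q:=\lfloor (k-2)^2/4\rfloor\ \text{ (natural convention)}.$$
The input consists of $q$ lists of $D$ vectors in $\{0,1\}^d$, and we may assume $D\ge q$. A solution picks one vector from each list so that, in every coordinate, some picked vector is $0$.

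Satisfiability of a CNF formula with $\nu$ variables and $d$ clauses reduces to this problem with $D=2^{\lceil\nu/q\rceil}$ [19]. Thus, for $q\ge2$, SETH excludes time $D^{q-\varepsilon}d^{O(1)}$ for every $\varepsilon>0$.

We number the rows $0,\dots,k-1$ and call row $0$ the *template*.

### 3.1. Schedules

A *block* $B$ has a row in $\{1,\dots,k-1\}$, a *colour*, and $D_B\le D$ *candidates*, numbered $0,\dots,D_B-1$. It is *trivial* if $D_B=1$. A *schedule* is a sequence of $T$ instructions of the forms
$$\mathrm{open}(B),\qquad \mathrm{meet}(B),\qquad \mathrm{meet}(B,B'),\qquad \mathrm{close}(B),$$
subject to the following requirements.

1. Each block is opened once and later closed once, and only open blocks meet.
2. Each $\mathrm{close}(B)$ is immediately preceded by $\mathrm{meet}(B)$. We leave these final meetings implicit when describing schedules.
3. Blocks that are open at the same time have different rows and different colours.

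Each candidate of $B$ carries one bit for each meeting of $B$. A *selection* $x$ picks a candidate $x_B$ from every block. It is *feasible* if no meeting has two selected bits equal to $1$.

Let $i\ne j$ be nonzero rows. An instruction is an $(i,j)$-*cut* if it involves both rows (trace convention), or if it involves row $j$ (natural convention). Two consecutive $(i,j)$-cuts form a *wire* from $B$ to $B'$ if $B\neq B'$ are nontrivial blocks of row $i$ that are open at the first and the second cut, respectively. A selection is *consistent* if $x_B+x_{B'}=D-1$ for every wire.

**Lemma 1.** *Given an instance of $q$-orthogonal vectors, one can construct a schedule with $T=O(d)$ that has a feasible and consistent selection if and only if the instance has a solution. All wires join blocks with $D$ candidates. The schedule uses three colours in the trace convention and $k-1$ colours in the natural convention.*

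*Proof.* Rows $1,\dots,k-2$ are *data rows*, and row $k-1$ is the *control row*. We index the lists by certain ordered pairs $(i,j)$ of data rows. A *block for list* $(i,j)$ lies in row $i$ and has one candidate per vector. Successive blocks for a list enumerate it alternately forwards and backwards.

For each coordinate $t$ there is a control block $C_t$ with one candidate per list. For every list, $C_t$ has one meeting, called a *test*, with a block for that list. At the test, the bit of a vector is its coordinate $t$. The bit of a candidate of $C_t$ is $1$ exactly when it names the tested list. All other bits are $0$.

We will arrange that the wires join precisely the successive blocks for each list. Consistency then says that all blocks for a list select the same vector. Feasibility says that, for each $t$, the vector from the list named by $C_t$ is $0$ in coordinate $t$. The lemma follows.

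*Trace convention.* The lists are indexed by all ordered pairs of distinct data rows. For $t=1,\dots,d$, open $C_t$ and do the following for each list $(i,j)$.

- Open blocks for the lists $(i,j)$ and $(j,i)$, let them meet, test the first, and close both.
- Open a trivial block in row $i$, let it meet $C_t$, and close it.

Then close $C_t$. Before passing to the next coordinate, let a trivial control block meet a trivial block of each data row in turn. At most two data blocks and one control block are open at any time, so three colours suffice.

For data rows $i,j$, each $(i,j)$-cut involves a new block for list $(i,j)$, and each such block has one. This gives the required wires. The meetings with trivial blocks exclude all wires for pairs that include the control row.

*Natural convention.* Split the data rows as evenly as possible into sets $I$ and $J$, index the lists by $I\times J$, and give each row its own colour. To *refresh* $j\in J$, do the following.

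- Open a block for list $(i,j)$ for every $i\in I$.
- Open and close a trivial block in row $j$.
- Optionally perform one test, and then close the list blocks.
- Open and close a trivial block in every row of $I$.

For $t=1,\dots,d$, open $C_t$. For each list $(i,j)$, refresh $j$ with a test of this list, and then execute $\mathrm{meet}(C_t)$. Close $C_t$, and refresh every $j\in J$ without a test.

For $i\in I$ and $j\in J$, the $(i,j)$-cuts give the required wires. There are no others, for the following reasons.

- Rows in $J$ have only trivial blocks.
- The last step of a refresh excludes wires for two rows of $I$.
- The instruction $\mathrm{meet}(C_t)$ after each test excludes wires in a row of $I$ with respect to the control row.
- Every data row has an instruction between two control blocks, so the control row has no wires. □

### 3.2. From schedules to strings

**The alphabet.** The *row letters* are a filler $\#$, three tag letters $\langle$, $|$, $\rangle$, and letters $A_\xi,P_\xi^0,P_\xi^1$ for each colour $\xi$. The letters $P_\xi^0$ and $P_\xi^1$ have *type* $P_\xi$. Every other row letter is its own type.

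The *template letters* have the form $[R]$, where $R$ is a single type other than $\#$, or a pair $\{P_\xi,P_{\xi'}\}$. Three colours give 13 row letters and 12 template letters. We define a symmetric matrix by
$$\sigma(\alpha,\beta)=\begin{cases}-2&\text{if one letter is }[R]\text{ and the other has its type in }R,\\ 3&\text{if both are row letters of the same type, or both have the form }P^1_\xi,\\ 1&\text{otherwise.}\end{cases}$$

**The base strings.** Fix integers $r\ge0$ and $K,L\ge 1$. Every candidate of every block receives a *table* of positive integers $m_1,\dots,m_r$, and all tables have the same sum. If $B$ has colour $\xi$, its candidate $x$ with bits $b_1,\dots,b_t$ is written as
$$W_{B,x}=\#^{M_B}\,A_\xi\,\#^{m_1}A_\xi\cdots\#^{m_r}A_\xi\;P_\xi^{b_1}\cdots P_\xi^{b_t}.$$
The *separator* length $M_B$ is chosen so that this word has length $K$. A block $B$ of row $i$ is written as
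$$\langle\,|^i\,\rangle\;\;\#^L\;W_{B,0}\cdots W_{B,D_B-1}\;\#^L\;\;\langle\,|^i\,\rangle .$$
The two runs $\#^L$ are its *pads*. Row $i$ is the concatenation of its blocks in the order of the schedule.

The template spells out the schedule. For $B$ of row $i$ and colour $\xi$, and $B'$ of colour $\xi'$, we write
$$\begin{aligned}\mathrm{open}(B)&\mapsto[\langle]\,[|]^i\,[\rangle]\,[A_\xi]^{r+1},&\mathrm{meet}(B)&\mapsto[P_\xi],\\ \mathrm{close}(B)&\mapsto[\langle]\,[|]^i\,[\rangle],&\mathrm{meet}(B,B')&\mapsto[P_\xi,P_{\xi'}].\end{aligned}$$
Let $N$ be the length of the template, and let $n_0$ bound the lengths of all base strings.

**The final strings.** We obtain $s^0,\dots,s^{k-1}$ by repeating every letter $w$ times. The $w$ copies of a base letter form a *slot* in the template and a *mark* in any other row. A nonzero row *takes part* in the slots of the instructions that involve it. Row $0$ takes part in all slots.

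**Canonical alignments.** A selection $x$ assigns to every slot one *intended* mark in each nonzero row that takes part in it. The tag slots of $B$ receive the tags of $B$. Its other slots receive, in order, the non-filler marks of $W_{B,x_B}$. The *canonical alignment* of $x$ aligns every slot with its intended marks, and puts every other character in a column of its own.

The remaining marks of $B$ form the following *stretches*, whose lengths we measure in marks:

- a *front stretch* of length $L+Kx_B+M_B$;
- $r$ *table stretches* of lengths $m_1,\dots,m_r$;
- a *back stretch* of length $L+K(D_B-1-x_B)$.

Each stretch lies between two adjacent slots in which only its own row and the template take part. Hence the canonical alignment is unique.

For any two rows $i\ne j$, call a slot a *cut slot* if both rows take part in it (trace convention), or if row $j$ does (natural convention). The gaps of $s^i$ with respect to $s^j$ in a canonical alignment are the nonempty portions into which the cut slots divide $s^i$. The same gaps occur for every selection, and only their lengths vary. A table stretch, viewed as a gap with respect to the template, is a *table gap*. All other gaps are *ordinary*. There are at most $k^2(N+1)$ gaps in total.

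### 3.3. Four technical lemmas

The first lemma shows that wires test consistency.

**Lemma 2.** *Let $f$ be nondecreasing on $\{1,\dots,n_0\}$, with $2f(l)-f(l-1)-f(l+1)\ge2\kappa>0$ for $1<l<n_0$. Summing over the ordinary gaps of the canonical alignment of $x$, with lengths $\ell$ measured in base letters, we have*
$$\sum f(\ell)=F_0+\sum_B\Phi_B(x_B)+\Delta(x).$$
*Here $\Delta(x)=0$ if $x$ is consistent, and $\Delta(x)\ge\kappa$ otherwise. The constant $F_0$ and the functions $\Phi_B$ depend on the tables only through their common size and sum. Moreover,*
$$\Phi_B(0)=0,\qquad |\Phi_B|\le2kKD\,(f(L+1)-f(L)).$$

*Proof.* An ordinary gap contains either all or none of the table stretches of a block. So its length is a constant, modified by at most two terms:

- $-Kx_B$, if it contains the back but not the front stretch of $B$;
- $+Kx_{B'}$, if it contains the front but not the back stretch of $B'$.

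Both terms occur, with $B$ and $B'$ nontrivial, exactly for the gaps delimited by the two cuts of a wire.

The length $\lambda+K(x_{B'}-x_B)$ of such a gap is the midpoint of
$$\ell_1=\lambda+K(D-1-2x_B)\qquad\text{and}\qquad \ell_2=\lambda+K(2x_{B'}-D+1).$$
Both numbers are lengths of the same gap under other selections, so they lie in $[L,n_0]$. They are equal exactly when $x_B+x_{B'}=D-1$. Otherwise, the value of $f$ at the midpoint exceeds $\frac12f(\ell_1)+\frac12f(\ell_2)$ by at least $\kappa$. Let $\Delta(x)$ be the sum of these excesses over all wires.

Every remaining term depends on at most one $x_B$. Collect these terms in $\Phi_B$, moving the value at $x_B=0$ into $F_0$. At most $2k$ terms depend on $x_B$. Their arguments are at least $L$, so each term varies by at most $KD(f(L+1)-f(L))$. □

Now consider an arbitrary alignment. A column is *perfect* if it consists of a template letter $[R]$ and exactly one letter of each type in $R$, and does not contain two letters of the form $P^1_\xi$. A column is *bad* if it is neither perfect nor a single row letter. Let $u$ be the number of bad columns.

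A perfect column costs $-2$ if $|R|=1$ and $-3$ if $|R|=2$. Let $S_0$ be the sum of these values over all characters of $s^0$. This is the substitution cost of the canonical alignment of any feasible selection.

**Lemma 3.** *Every alignment has substitution cost at least $S_0+u$.*

*Proof.* A bad column without a template letter costs at least $1$.

Consider a column containing $[R]$. If it has $t$ letters of a given type in $R$, their pairs with $[R]$ and with each other cost $\varphi(t)=-2t+3\binom t2$. We have $\varphi(0)=0$, $\varphi(1)=-2$, and $\varphi(t)\ge-1$ for $t\ge2$. Two types in $R$ with counts $t,t'$ cost at least $\varphi(t)+\varphi(t')+tt'$, which is at least $-2$ unless $t=t'=1$. A letter whose type is not in $R$ adds at least $1$, and so does a pair of letters $P^1_\xi,P^1_{\xi'}$. Thus a bad column costs at least $1$ more than a perfect one. □

All rows use the same letters, so we must check that they cannot take each other's places.

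**Lemma 4.** *Suppose $u<w$.*

1. *In every tag slot, at least $w-u$ columns are perfect and use the intended mark.*
2. *In every perfect column of any other slot, the row letters come from the blocks named in the instruction of that slot.*

*Proof.* Form a bipartite multigraph between the tag slots and the tag marks, with one edge for each perfect column of a tag slot. Both sides have the same number $N'$ of nodes. All degrees are at most $w$, and there are at least $N'w-u$ edges. By König's edge colouring theorem the edges split into $w$ matchings, and at least $w-u$ of these cover all nodes.

In such a matching, read from left to right, each slot takes the next unused tag mark of some row. Suppose that all template tags before $[\langle][|]^i[\rangle]$ have received their intended marks. Then the next tag mark of every unfinished row is $\langle$. The slot $[\langle]$ takes it from some row $i'$, after which only row $i'$ can supply $|$ or $\rangle$. Counting the letters $|$ gives $i'=i$. By induction the matching is the intended one, which proves the first statement.

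For the second, let a letter of the column come from a block $B'$ of colour $\xi$. It lies between the two tags of $B'$. By the first statement, the slot therefore lies between the opening and the closing tag slots of $B'$. So $B'$ is the unique open block of colour $\xi$, which is the one named in the instruction. □

The last lemma produces prescribed real costs from short gaps. From now on, $h(l)$ is either $l^\gamma$ with rational $0<\gamma<1$, or $\ln l$, in which case we set $\gamma:=0$. In both cases $h'(l)\le l^{\gamma-1}$.

**Lemma 5.** *Fix an integer $E\ge3$. For every sufficiently large integer $m$ there are $r=O(m)$, an integer $\Lambda$, and a real number $H_0\le r\,h(m+E)$ with the following property. Given $\tau$ with $|\tau|\le m^{-3}$, one can compute in $m\operatorname{polylog}m$ time integers $m_1,\dots,m_r\in[m,m+E]$ such that*
$$\sum_j m_j=\Lambda\qquad\text{and}\qquad\Big|\sum_jh(m_j)-H_0-\tau\Big|\le m^{1-E}.$$

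*Proof.* For $2\le e\le E$, a *switch of order* $e$ is a choice between two multisets. One contains $\binom et$ copies of $m+t$ for each even $t\in[0,e]$, and the other does so for each odd $t$. They have the same size and the same sum. Their sums of $h$-values differ by the absolute value $\theta_e$ of the $e$th finite difference of $h$ at $m$. By the mean value theorem, $\theta_e=\Theta(m^{\gamma-e})$.

Choose a constant $C$ with $Cm\ge\theta_{e-1}/\theta_e$ for $e=3,\dots,E$, and take $Cm$ switches of each of these orders. Each switch contributes a fixed mean value plus $\pm\theta_e/2$, with a sign of our choice. Let $H_0$ be the sum of the means.

Process the switches by increasing order, always choosing the sign of the part of $\tau$ that remains to be represented. Initially this remainder has absolute value at most $m^{-3}\le\theta_2/2$. A switch of order $e$ either reduces the absolute value by $\theta_e/2$ or leaves it at most $\theta_e/2$. By induction, it is at most $\theta_e/2$ after all switches of order $e$. Finally, $\theta_E\le m^{1-E}$ for large $m$, which leaves room for computing with $O(\log m)$ bits. □

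### 3.4. The hardness proofs

We begin with position-dependent edge costs, for which no tables are needed.

**Theorem 2.** *Fix either convention, and fix $k$ such that $q>2$. Let $g$ be a convex gap function with $2g(l)-g(l-1)-g(l+1)\ge l^{-C}$ for a constant $C$ and all $l\ge2$. Assume that $g(l)$ can be computed to $t$ bits in time polynomial in $t+\log l$.*

*Unless SETH fails, there is no $\varepsilon>0$ for which an optimal alignment of $k$ strings, with gap function $g$ and arbitrary edge costs of $O(\log n)$ bits, can be computed in time $O(n^{q-\varepsilon})$.*

*Proof.* Apply Section 3.2 to the schedule of Lemma 1, with $r=0$, $w=L=1$ and $K=T+2$. Then $n=O(Dd^2)$. Apply Lemma 2 with $f=g$ and $\kappa=n^{-O(1)}$.

Choose a polynomially bounded integer $Z$ such that $Z/4$ exceeds $TD$, exceeds $\sum_B\max|\Phi_B|$, and exceeds $\kappa$ plus the gap cost of any alignment. Give every edge $Z^2$ times its cost under $\sigma$. Then, for every block $B$ and candidate $x$, make two changes:

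- add $-Zx-\Phi_B(x)$ to the edge between the $A$-slot of $B$ and the $A$-letter of $W_{B,x}$;
- add $Zx$ to the edges between the last meeting slot of $B$ and the $P$-letters of $W_{B,x}$.

By Lemma 3, an alignment with a bad column costs at least $Z^2S_0+Z/2$.

In an alignment without bad columns, Lemma 4 shows that the $A$-slot of $B$ uses some candidate $x$ of $B$, and that its last meeting slot uses a candidate $x'\ge x$ of $B$. If $x'>x$ for some block, the cost is again at least $Z^2S_0+Z/2$. Otherwise we have the canonical alignment of a feasible selection, and its cost is $Z^2S_0+F_0+\Delta$.

Since $F_0+\kappa<Z/2$, the optimum equals $Z^2S_0+F_0$ if the instance has a solution, and is larger by at least $\kappa$ otherwise. The distinction survives rounding the edge costs to $O(\log n)$ bits. The construction takes $n^2\operatorname{polylog}n$ time. So the supposed algorithm would solve $q$-orthogonal vectors in time $D^{q-\varepsilon'}d^{O(1)}$ for some $\varepsilon'>0$. □

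We now turn to the main result, in which the input consists of the strings alone.

**Theorem 3.** *Let $g(l)=a+bl+c\,h(l)$ for $l\ge1$ be a convex gap function, with rational $a,b\ge0$ and $c>0$. Use the substitution costs $\sigma(\alpha,\beta)+2b$ on the alphabet of Section 3.2. This alphabet has 25 letters in the trace convention, and depends only on $k$ in the natural convention. Fix $k$ such that $(1-\gamma)^2q>1$.*

*Unless SETH fails, there is no $\varepsilon>0$ for which an optimal alignment of $k$ strings can be computed in time $O(n^{(1-\gamma)^2q-\varepsilon})$.*

*Proof.* For two strings, the total length of their gaps plus twice the number of their aligned pairs is constant. We may therefore assume $b=0$.

*Parameters.* Take the schedule of Lemma 1 and a small constant $\delta>0$. With a sufficiently large constant $m_0$, set
$$m=\lceil D^\delta\rceil+T+m_0,\qquad K=2m^3,\qquad L=\big\lceil(m^7D)^{1/(1-\gamma)}\big\rceil,\qquad n_0=4TL.$$
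These choices give
$$KD\,L^{\gamma-1}\le2m^{-4}. \tag{2}$$

Lemma 2 applies to $f=h$ with some $\kappa\le1$ of order $n_0^{-2}$. Since $n_0\le m^{O(1/\delta)}$, there is a constant $E$, independent of $m_0$, with $Tm^{1-E}\le\kappa/10$. Take $r$, $\Lambda$ and $H_0$ from Lemma 5. Then $N=O(m^2)$, every separator has length at least $m^3$, and $n_0$ bounds the base lengths.

By Lemma 2 and (2), we have $|\Phi_B|\le m^{-3}$. Give candidate $x$ of block $B$ the table that Lemma 5 provides for $\tau=-\Phi_B(x)$.

Let $w$ be the least power of two such that
$$w\ge40N\Gamma,\qquad\text{where }\Gamma:=k^2(N+1)\,g(wn_0). \tag{3}$$
Then $w=O(m^5)$ if $\gamma=0$, and $w=O((m^4n_0^\gamma)^{1/(1-\gamma)})$ otherwise. In both cases
$$n\le wn_0=O\big(D^{1/(1-\gamma)^2}m^{C}\big), \tag{4}$$
with $C$ depending only on $\gamma$.

We can write $g(wl)=a'+c'h(l)$, where $a'\ge0$ and $c'=cw^\gamma\le\Gamma$. Put $\eta:=c'\kappa/10$ and
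$$G_0:=a'\cdot(\text{number of canonical gaps})+c'\big(F_0+H_0\cdot(\text{number of blocks})\big).$$
The tables cancel the functions $\Phi_B$. Hence the gap cost $G(x)\le\Gamma$ of the canonical alignment of any selection $x$ satisfies
$$|G(x)-G_0-c'\Delta(x)|\le\eta. \tag{5}$$
If the instance has a solution, the optimum is therefore at most $S_0+G_0+\eta$.

*The converse.* Fix an alignment of cost less than $S_0+G_0+9\eta$. We will show that the instance has a solution. Lemma 3 and (5) give $u<G_0+9\eta\le\Gamma+c'\le2\Gamma$. Thus $20Nu<w$, and Lemma 4 applies.

We use the following estimate twice. Suppose that, for each ordered pair $(i,j)$, we have disjoint intervals of columns whose boundaries no gap of $s^i$ with respect to $s^j$ crosses. Suppose there are at most $k^2(N+1)$ intervals in all. Suppose also that each has a *nominal length* $\ell\in\{1,\dots,n_0\}$ and contains at least $w\ell-20Nu$ characters of $s^i$ not aligned with $s^j$. By subadditivity, (1) and (3), the gap cost is at least
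$$\sum g(w\ell-20Nu)\ \ge\ \Big(1-\frac{20Nu}{w}\Big)\sum g(w\ell)\ \ge\ \sum g(w\ell)-u.$$
Adding the bound of Lemma 3, we obtain
$$\text{total cost}\ \ge\ S_0+\sum g(w\ell). \tag{6}$$

Call a non-tag mark *used* if one of its characters lies in a perfect column.

**Claim 1.** *The used marks of each block lie in a single candidate.*

*Proof of Claim 1.* Call a column *regular* if it is perfect and, when it lies in a tag slot, uses the intended mark. By Lemma 4, every slot has at least $w-u$ regular columns, and these contain exactly the rows that take part in the slot. Choose one regular column in every slot as its representative. In the first $A$-slot of a block choose the leftmost, and in its last meeting slot choose the rightmost.

To each ordinary gap of $s^i$ with respect to $s^j$, assign the interval between the representatives of its cut slots. An end of the alignment replaces a missing cut slot. Let the nominal length $\ell^-$ be the number of slots of row $i$ inside the gap, plus $L$ for each front or back stretch in it.

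The interval contains the regular columns of those slots, in which row $j$ is absent. It also contains the pads of those stretches, and fillers are aligned only in bad columns. So it has at least $w\ell^--(N+1)u$ characters of $s^i$ not aligned with $s^j$.

The canonical length of the gap exceeds $\ell^-$ by at most $KD$ for each of its front or back stretches. There are at most $2T$ such stretches, and each lies in fewer than $k$ gaps. Using Lemma 2 for the selection $x=0$, and then (2), we get
$$\sum h(\ell^-)\ \ge\ F_0-2Tk\cdot KD\,L^{\gamma-1}\ \ge\ F_0-4km^{-3}.$$

Next we assign $r$ intervals to each block $B$, for the pair formed by its row and the template. We place boundaries at all perfect columns of the non-tag slots of $B$. By the choice of representatives, the intervals between these boundaries are disjoint from those already assigned to this pair.

The $A$-slots of $B$ have more than $rw$ perfect columns, so at least $r+1$ of its $A$-marks are used. Any two $A$-marks are separated by a run of at least $m$ filler marks, and no boundary falls inside such a run. There are two cases.

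If the used marks of $B$ lie in one candidate, its $r$ table stretches lie in different intervals. Their lengths serve as nominal lengths, and their $h$-values sum to at least $H_0-2m^{-3}$.

Otherwise, at least $r$ intervals contain $m$ filler marks each, and one of them contains a whole separator. We can then choose $r$ intervals with nominal lengths $m,\dots,m,m^3$. For large $m$,
$$(r-1)h(m)+h(m^3)\ \ge\ H_0+h(m^3)-h(m)-rEm^{\gamma-1}\ \ge\ H_0+2,$$
because $rEm^{\gamma-1}=O(m^\gamma)$.

The total number of intervals equals the number of canonical gaps. If the second case occurs for some block, (6) shows that the cost is at least
$$S_0+G_0+c'(2-4km^{-3}-2Tm^{-3})\ \ge\ S_0+G_0+c'.$$
This is a contradiction, since $c'>9\eta$. □

By Claim 1, the alignment determines a selection $x$.

**Claim 2.** *The selection $x$ is feasible, and the alignment costs at least $S_0+G(x)$.*

*Proof of Claim 2.* The perfect columns match the characters of the $A$-slots of $B$, in order, with the equally many $A$-characters of its selected candidate. At most $u$ characters are missed on each side, so the ranks of matched characters differ by at most $u$. Hence at most $2u$ perfect columns of each such slot use an unintended mark of $B$. The same argument applies to the meeting slots and $P$-characters of $B$.

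Call a column *intended* if it is perfect and uses the intended marks of its slot. A slot involves at most two blocks, so it has at least $w-5u>0$ intended columns. In particular, $x$ is feasible.

Now choose intended columns as representatives. To every gap of the canonical alignment of $x$, assign the interval between the representatives of its cut slots. Its canonical length is the nominal length.

Let the gap be one of $s^i$ with respect to $s^j$. If row $i$ takes part in the left cut slot, the whole gap lies to the right of that representative. If not, the gap begins with the intended mark of a later slot, and all but at most $5u$ of its characters lie to the right of the representative. The right end is symmetric.

A character of the gap can be aligned with $s^j$ only in a bad column or in an unintended column of a slot. There are at most $u+5Nu$ of these. In all, at most $11u+5Nu\le20Nu$ characters are lost, and (6) gives the claim. □

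By Claim 2, $G(x)<G_0+9\eta$. Then (5) gives $\Delta(x)<\kappa$, so $x$ is consistent. By Lemma 1, the instance has a solution.

We can construct the strings, and evaluate $G_0$ and the cost of a given alignment to within $\eta$, in $n\operatorname{polylog}n$ time. By (4), with $\delta$ small enough, the supposed algorithm would solve $q$-orthogonal vectors in time $D^{q-\varepsilon'}d^{O(1)}$ for some $\varepsilon'>0$. □

**Corollary 1.** *Unless ETH fails, no algorithm computes optimal alignments for the scoring schemes of Theorem 3 in time $f(k)\,n^{o(k^2)}$, in either convention and for any function $f$. If $\gamma>0$, the same holds when every gap cost is rounded up to an integer.*

*Proof.* For fixed $k$, the reduction produces strings of length $O((Dd)^{C'})$, where $C'$ does not depend on $k$. Since $q=\Theta(k^2)$, a sufficiently large $k$ would let us solve 3-SAT on $\nu$ variables in time $O(2^{\varepsilon\nu})$, for any given $\varepsilon>0$.

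If $\gamma>0$, increase $w$ until $\eta=cw^\gamma\kappa/10\ge k^2(N+1)$. This preserves (3), and it preserves the form of the length bound. Rounding up makes no alignment cheaper, and it raises the cost of a canonical alignment by at most $\eta$. So the two cases remain separated. □

For example, the corollary applies to the gap function $8+2l+\lceil2\sqrt l\,\rceil$ with substitution costs in $\{2,5,7\}$. The quadratic exponent is therefore not an artefact of real arithmetic.

## 4. Polyhedral results

In this section, we show that the flow formulation of Theorem 1 is optimal up to a polylogarithmic factor.

### 4.1. Preliminaries

Extension complexity does not increase when we pass to a face or to a linear image. We also use two classical results.

- By Yannakakis' theorem [20], if a polytope has extension complexity $t$, then the pairs (vertex, valid inequality) with positive slack can be covered by $t+1$ rectangles that contain no pair with zero slack.
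- By the sunflower lemma [8], any family of more than $p!\,(t-1)^p$ sets of size $p$ contains $t$ sets with a common pairwise intersection. This intersection is the *core*, and the remaining parts are the *petals*.

For $z\in\{0,\dots,D-1\}^p$, let $\chi(z)$ be the 0/1 vector that records, for all $a<b$ and all values $\alpha,\beta$, whether $(z_a,z_b)=(\alpha,\beta)$. Let $\mathcal Q_p(D)$ be the convex hull of these vectors.

The next lemma is a fixed-size version of the unique disjointness argument of Fiorini et al. [9]. Related bounds for independent sets of bounded size appear in [10].

**Lemma 6.** *For fixed $p\ge2$, we have $\operatorname{xc}(\mathcal Q_p(D))=\Omega(D^p)$.*

*Proof.* Identify $z$ with the set $\{(a,z_a):1\le a\le p\}$. For any set $S$ of pairs $(a,\alpha)$, the quantity $(|S\cap z|-1)^2$ is an affine function of $\chi(z)$. It is therefore the slack of a valid inequality.

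Let $S$ be uniformly random, and let $R\times\mathcal S$ be a rectangle containing no pair with $|S\cap z|=1$. For $z\in R$ put $\pi(z):=\Pr[S\in\mathcal S,\ S\cap z=\emptyset]$, and let $\theta:=1-2^{-p}$.

Suppose $z$ belongs to a sunflower in $R$ with $t\ge2$ petals. If $S\in\mathcal S$ misses $z$, then it misses the core, so it meets no petal in exactly one element. The petals are disjoint and nonempty, and each is met in exactly one element with probability at least $2^{-p}$. Hence $\pi(z)\le\theta^t$.

It follows that at most $p!\,(t-1)^p$ members of $R$ have $\pi(z)>\theta^t$. Therefore
$$\sum_{z\in R}\pi(z)\le\sum_{t\ge2}p!\,(t-1)^p\,\theta^{t-2}=O(1).$$
All disjoint pairs must be covered, and $\sum_z\Pr[S\cap z=\emptyset]=2^{-p}D^p$. So $\Omega(D^p)$ rectangles are needed. □

### 4.2. The extension complexity of the gapped trace polytope

**Theorem 4.** *For every fixed $k\ge2$,*
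$$\operatorname{xc}(\mathcal P)=\Omega\big((n/\log n)^{k^2-k+1}\big)\qquad\text{and}\qquad\operatorname{xc}(\mathcal P)=O\big(n^{k^2-k+1}\big).$$

*Proof.* The upper bound is part of Theorem 1. Let $p=k(k-1)+1$, and let $D$ be a power of two. We construct a face of $\mathcal P$ that maps linearly onto $\mathcal Q_p(D)$ and needs only $O(D\log D)$ positions per string. Lemma 6, with $D=\Theta(n/\log n)$, then gives the lower bound.

*Registers.* Each ordered pair $(i,j)$ of distinct strings is a *register*. Its state consists of a value in $\{0,\dots,D-1\}$ and a scratch bit. Divide an initial part of each string into consecutive windows, one per *round*.

Each window of $s^i$ has one designated position for every register $(i,j)$ and every state. Designated positions are distinct, nonadjacent, and not at the ends of the string. In each round we fix a linear order of the unordered pairs of strings, and arrange the positions in all windows according to it.

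Set every edge variable to zero, except those joining positions of $(i,j)$ and $(j,i)$ in the same round. For the gaps of $s^i$ with respect to $s^j$, keep only the following variables and set the rest to zero:

- gaps lying exactly between two positions of $(i,j)$ in consecutive rounds;
- gaps from the start of $s^i$ to just before a position of $(i,j)$ in the first round;
- gaps from just after a position of $(i,j)$ in the last round to the end of $s^i$.

At a vertex of this face, every register has exactly one aligned position in each round, and hence one state. Conversely, every sequence of states gives an alignment, since the edges of a round can be placed in the chosen order of the pairs.

By setting further gap variables to zero, we can impose any relation between consecutive states of a register. Unless stated otherwise, we require the state to stay the same.

*Communication.* Call $(i,j)$ a *neighbour* of $(j,i)$ and of every other register $(i,l)$. The neighbour graph is connected. Given two neighbours and sets of states $U,U'$, one round can forbid exactly the event that the first is in $U$ and the second in $U'$.

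For $(i,j)$ and $(j,i)$, it suffices to set edge variables to zero. For $(i,j)$ and $(i,l)$, begin the order of the pairs with $\{i,j\},\{j,l\},\{i,l\}$. In the window of $s^i$, rearrange the positions of these two registers into four groups:
$$(i,j)\text{ outside }U,\qquad (i,l)\text{ in }U',\qquad (i,j)\text{ in }U,\qquad (i,l)\text{ outside }U'.$$
Let $e_{ij},e_{jl},e_{il}$ be the edges selected for these three pairs. Outside the forbidden event, $e_{ij}$ precedes $e_{il}$ in $s^i$, so the order of the pairs is still a valid order of the columns. In the forbidden event, $e_{il}$ precedes $e_{ij}$ in $s^i$, $e_{ij}$ precedes $e_{jl}$ in $s^j$, and $e_{jl}$ precedes $e_{il}$ in $s^l$. This is a mixed cycle in the sense of [3], which no alignment contains.

Two neighbours can now exchange one binary digit of their values. Both set their scratch bits arbitrarily. Four rounds of the kind above force each scratch bit to equal the other register's digit. Each register then overwrites its own digit with its scratch bit. Hence any permutation of the values can be enforced in $O(\log D)$ rounds.

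*The projection.* The registers start with arbitrary values $z_1,\dots,z_{p-1}$. For each $a<b<p$ in turn, move $z_a$ and $z_b$ into the registers $(1,2)$ and $(2,1)$. In that round, the coordinates of $\chi(z)$ for $(a,b)$ are sums of edge variables.

Next, let the register holding $z_{p-1}$ change to an arbitrary value $z_p$. The gap used for this change determines both values. So the coordinates for $(p-1,p)$ are sums of gap variables. Finally, for each $a<p-1$, move $z_a$ and $z_p$ into $(1,2)$ and $(2,1)$ to obtain the remaining coordinates.

The resulting linear map sends every vertex of the face to some $\chi(z)$, and every $z$ occurs. There are $O(\log D)$ rounds, each with windows of length $O(D)$. □

## 5. Conclusions and further work

Under ETH, passing from affine to logarithmic or square-root gap costs changes the exponent of exact multiple alignment from at most $k$ to $\Theta(k^2)$. Under SETH, the exponent for logarithmic gap costs in the trace convention is $k^2-O(k)$. For exact linear descriptions of the gapped trace polytope, the exponent is $k^2-k+1$ without any hypothesis. These bounds give a reason to use methods such as branch-and-cut even for a small number of strings.

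Three questions remain open. The first is the exact exponent between $(k-2)(k-3)$ and $k(k-1)$; in particular, our time bounds do not separate convex from affine gap costs for three or four strings. The second is whether the factor $(1-\gamma)^2$ in Theorem 3 can be removed. The third is whether the lower bounds persist for metric substitution costs, or for the matrices used in practice.

## Appendix: Table of notation

| Symbol | Meaning |
|---|---|
| $k,\ n$ | number of strings and their maximum length |
| $g,\ h,\ \gamma$ | gap function, its nonlinear part, and the exponent of $h$ ($0$ for the logarithm) |
| $q,\ D,\ d$ | number of lists, vectors per list, and dimension |
| $T,\ N$ | number of instructions and of slots |
| $x_B$ | candidate selected in block $B$ |
| $K,\ L,\ r$ | length of a candidate, length of a pad, and size of a table |
| $n_0,\ w$ | bound on the base lengths, and repetition factor |
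| $u,\ S_0$ | number of bad columns, and substitution cost when there are none |
| $\Phi_B,\ \Delta$ | one-block terms and consistency penalty of Lemma 2 |
| $\mathcal P$ | gapped trace polytope |

## References

1. Abboud, A., Backurs, A., Vassilevska Williams, V.: Quadratic-time hardness of LCS and other sequence similarity measures. arXiv:1501.07053 (2015)
2. Alman, J., Vassilevska Williams, V.: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026)
3. Althaus, E., Caprara, A., Lenhof, H.-P., Reinert, K.: A branch-and-cut algorithm for multiple sequence alignment. Math. Program. **105**, 387–425 (2006)
4. Altschul, S.F.: Gap costs for multiple sequence alignment. J. Theor. Biol. **138**, 297–309 (1989)
5. Benner, S.A., Cohen, M.A., Gonnet, G.H.: Empirical and structural models for insertions and deletions in the divergent evolution of proteins. J. Mol. Biol. **229**, 1065–1082 (1993)
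6. Bringmann, K., Künnemann, M.: Quadratic conditional lower bounds for string problems and dynamic time warping. arXiv:1502.01063 (2015)
7. Elias, I.: Settling the intractability of multiple alignment. J. Comput. Biol. **13**, 1323–1339 (2006)
8. Erdős, P., Rado, R.: Intersection theorems for systems of sets. J. London Math. Soc. **35**, 85–90 (1960)
9. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. J. ACM **62**(2), Article 17 (2015)
10. Gajarský, J., Hliněný, P., Tiwary, H.R.: Parameterized extension complexity of independent set and related problems. arXiv:1511.08841 (2015)
11. Galil, Z., Giancarlo, R.: Speeding up dynamic programming with applications to molecular biology. Theor. Comput. Sci. **64**, 107–118 (1989)
12. Gu, X., Li, W.-H.: The size distribution of insertions and deletions in human and rodent pseudogenes suggests the logarithmic gap penalty for sequence alignment. J. Mol. Evol. **40**, 464–473 (1995)
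13. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. **62**, 367–375 (2001)
14. Just, W.: Computational complexity of multiple sequence alignment with SP-score. J. Comput. Biol. **8**, 615–623 (2001)
15. Kececioglu, J., Starrett, D.: Aligning alignments exactly. In: Proceedings of RECOMB 2004, pp. 85–96
16. Miller, W., Myers, E.W.: Sequence comparison with concave weighting functions. Bull. Math. Biol. **50**, 97–120 (1988)
17. Wang, L., Jiang, T.: On the complexity of multiple sequence alignment. J. Comput. Biol. **1**, 337–348 (1994)
18. Waterman, M.S., Smith, T.F., Beyer, W.A.: Some biological sequence metrics. Adv. Math. **20**, 367–387 (1976)
19. Williams, R.: A new algorithm for optimal 2-constraint satisfaction and its implications. Theor. Comput. Sci. **348**, 357–365 (2005)
20. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
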